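\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pw}[2]{\lceil #1\rfloor^{#2}}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\hM}{\hat M}
\newcommand{\eps}{\varepsilon}

\title{Finite-Time Tracking Control of Unknown Fully-actuated and Flexible
Mechanical port-Hamiltonian Systems using Only the Position Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one explicit dynamic controller under which every smooth fully-actuated
mechanical port-Hamiltonian system on $\R^n$, from every initial state, tracks
its reference exactly after a finite time. The reference and its first three
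derivatives are assumed bounded, and the disturbance bounded and Lipschitz. The
controller commands the generalized force and reads only the position error. It
uses no model, no velocity, no derivative of the reference and no bound on any
of these. The force is continuous and bounded, the controller state is bounded,
and the error respects a prescribed transient bound. The same controller tracks
the actuated coordinates of underactuated systems whose inertia is bounded and
whose other coordinates are elastic and sufficiently damped. Measurements are
assumed noise-free and inputs unsaturated. The controller is nonsmooth, and we
show that no finite-dimensional, time-invariant, locally Lipschitz error
feedback with bounded state can replace it.
\end{abstract}

\noindent\emph{Keywords:} Trajectory tracking control, port-Hamiltonian systems,
sliding manifold, finite-time convergence, position feedback, adaptive control

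\section{Introduction}

A mechanical system stores and exchanges energy in the same way whatever its
masses and lengths are. Passivity-based control uses this fact to regulate such
systems with little knowledge of their parameters, and the port-Hamiltonian (pH)
description makes the energy balance explicit. Tracking is more demanding. A
moving reference feeds energy into the error dynamics, and the force needed to
stay on the reference depends on the whole model.

The usual remedy is to compute this force, as in \cite{slotineli} for
Euler-Lagrange systems and in \cite{fujimoto,yaghmaei} for pH systems.
Reyes-B\'aez, van der Schaft and Jayawardhana \cite[Proposition~1]{source} add
to an equivalent control a feedback that makes the error system partially
contracting. For fully-actuated systems with bounded inertia, and under a lower
bound on the damping gain, they obtain an attractive sliding manifold and
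exponential tracking. Their controller needs the inertia, potential and damping
of the plant, the full state, and two derivatives of the reference. Its
successors \cite{virtual,flexible}, which include flexible joints, and the
sliding mode design of \cite{sakata} are also model based.

These requirements have been relaxed in several ways. Global tracking without
velocities is obtained in \cite{romero,loria} when the model is known. Funnel
control \cite{irs,bir} needs no model and enforces a prescribed error bound; see
\cite{hastir} for passive systems with measured velocity. The derivative-free
funnel controllers of \cite{bergerreis,dennstaedt} are for plants with a
constant input gain whose nonlinear terms are bounded whenever the output is,
which excludes Coriolis forces. Velocity-free designs for Euler-Lagrange systems
have appeared recently \cite{paul,gkesoulis}. Their objective is again a
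prescribed bound on the error. Asymptotic tracking of uncertain plants from
positions alone is obtained semiglobally in \cite{xian}, and exponential
tracking in \cite{rise}.

Exact tracking after a finite time, with a continuous force, is the aim of
discontinuous integral control. The result closest to ours is that of Moreno
\cite{moreno}, who achieves it globally and by output feedback for a perturbed
double integrator, with gains chosen from a bound on the derivative of the
perturbation. The multivariable super-twisting design of \cite{kashyap} uses
known bounds on the inertia matrix. We know of no earlier controller that gives
global finite-time tracking, with a continuous force and from position errors
alone, when the inertia matrix is unknown and depends on the configuration.

This paper gives such a controller, for bounded references with three bounded
derivatives and bounded Lipschitz disturbances. Compared with \cite{source}, it
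needs no model, velocity, reference derivative or gain condition, and it turns
exponential convergence into finite-time convergence. Full actuation is relaxed
as well. The plant may have an unknown number of unactuated elastic coordinates,
nonlinearly coupled to the actuated ones, under the growth and damping
conditions of Section~\ref{sec:plant}. In that case the actuated coordinates are
tracked and the others stay bounded.

The controller is a virtual spring in parallel with a spring-damper series,
together with a discontinuous integral action. Several of its ingredients are
known. Damping injection through a controller state comes from \cite{olkp}, and
its fractional-power form is used in \cite{torres}. Barriers are the basic tool
of funnel control, and the integral term with its weights $(3,2,1)$ follows
\cite{moreno}. In the analysis we use position-momentum cross terms as in
\cite{loria}, the low-gain integral idea of \cite{desoer}, homogeneous
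domination \cite{apa}, and the dichotomy between bounded and divergent gain from
high-gain adaptive control \cite{willems}. Three further devices make the result
global. A second barrier, placed in the series spring, keeps the damper
effective at arbitrarily high speed. One scalar gain simultaneously shrinks the
region of motion, so that the inertia looks constant, and makes the integrator
slow relative to the springs but fast relative to the reference. Finally, the
adaptation law is a continuous ratchet, which can stop only if the error
vanishes identically from some time on.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $a\cdot b=a^\top b$. For
$\alpha>0$ let $\pw{a}{\alpha}=|a|^{\alpha-1}a$, with $\pw{0}{\alpha}=0$. The
letters $c,C$ denote positive constants that may change from line to line and do
not depend on time. We write $A\asymp B$ for $cB\le A\le CB$. Differential
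relations hold for almost all $t$.

\subsection{Sliding motions and gain adaptation}

Let $\Sgn(a)=\{a/|a|\}$ for $a\ne0$, and let $\Sgn(0)$ be the closed unit ball.
Our closed loop is a differential inclusion on an open set. Its right-hand side
is continuous in the state and measurable and locally bounded in time, apart
from one term that is a continuous multiple of $\Sgn$. Solutions are locally
absolutely continuous functions. For such inclusions every initial state has a
maximal solution, and a maximal solution whose interval of existence is bounded
does not stay in a compact subset of the domain \cite[\S7]{filippov}. We do not
claim uniqueness. All statements below concern every maximal solution.

Let $\{\ell\}$ be the fractional part of $\ell$, and define the continuous
periodic function
\begin{equation}\label{eq:phi}
\varphi(\ell)=\{\ell\}\sqrt{1-\{\ell\}} .
\end{equation}
It vanishes exactly at the integers, like a square root on the left and linearly
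on the right.

\begin{lemma}\label{lem:ratchet}
Let $\dot\ell=a(t)+\varphi(\ell)$ on $[0,\infty)$, with $a\ge0$ continuous. The
following are equivalent: $\ell$ is bounded; $\ell$ is eventually constant; $a$
is eventually zero.
\end{lemma}

\begin{proof}
Suppose $\ell$ is bounded. It is nondecreasing, and its limit $j$ satisfies
$\varphi(j)=0$, so $j$ is an integer. If $\ell<j$ for all time, then eventually
$\dot\ell\ge\frac12\sqrt{j-\ell}$, which forces $\ell$ to reach $j$ in finite
time. This contradiction shows that $\ell$ is eventually constant, and then $a$
is eventually zero. Conversely, let $a=0$ on $[T,\infty)$ and take an integer
$j\ge\ell(T)$. Since $\varphi(\ell)\le\ell-j$ for $\ell\ge j$, Gronwall's
inequality gives $\max\{\ell-j,0\}=0$ on $[T,\infty)$.
\end{proof}

\subsection{Mechanical port-Hamiltonian systems}\label{sec:plant}

Split the configuration as $q=(y,r)\in\R^m\times\R^{n-m}$, where $1\le m\le n$
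and $y$ is actuated. With $x=(q,p)$ and $B=[I_m\;\;0]^\top$, the plant is
\begin{equation}\label{eq:plant}
\begin{bmatrix}\dot q\\ \dot p\end{bmatrix}
=\begin{bmatrix}0&I_n\\-I_n&-D(q)\end{bmatrix}
\begin{bmatrix}\partial H/\partial q\\ \partial H/\partial p\end{bmatrix}
+\begin{bmatrix}0\\ Bu+d(t)\end{bmatrix},\qquad
H=\tfrac12p^\top M^{-1}(q)p+V(q).
\end{equation}
The functions $M=M^\top>0$, $D=D^\top\ge0$ and $V$ are smooth, and $d$ is a
measurable, locally bounded disturbance. The input $u$ is the generalized force.
For $m=n$ it is the quantity written $G(q)u$ in \cite{source}; as there, an
input matrix $G$ has to be known in order to be inverted. The reference $y_d$
has a locally Lipschitz first derivative.

Subscripts $rr$ and $ry$ denote matrix blocks, and
$\partial_aM=\sum_ia_i\,\partial M/\partial q_i$. From now on
$a=(\dot y_d,0)$ whenever $a$ appears as such a direction.

\begin{assumption}\label{as:growth}
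$V(q)=\frac12q^\top Kq+V_0(q)$ with $K=K^\top$ and $K_{rr}>0$. On every set
where $y$ is bounded, the functions $M$, $M^{-1}$, $\partial M/\partial q$, $D$
and $\nabla V_0$ are bounded.
\end{assumption}

\begin{assumption}\label{as:damping}
There is $\delta>0$ such that
$D_{rr}(q)+\frac12\partial_{a(t)}M_{rr}(q)\ge\delta I$ for all $t\ge0$ and all
$q$ with $|y-y_d(t)|\le1$.
\end{assumption}

\emph{Both assumptions hold automatically if $m=n$}, since a bounded $y$ then
confines $q$ to a compact set. If $M_{rr}$ does not depend on $y$,
Assumption~\ref{as:damping} only asks for $D_{rr}\ge\delta I$.

Define
\begin{equation}\label{eq:defs}
\begin{gathered}
e=y-y_d,\qquad v=\dot e,\qquad \nu=(v,\dot r),\qquad \Theta=|\dot r|^2+|r|,\\
\hM=(B^\top M^{-1}B)^{-1},\qquad \sigma=\hM v .
\end{gathered}
\end{equation}
For $m=n$ we have $\hM=M$ and $\Theta=0$.

\begin{lemma}\label{lem:plant}
Let Assumption~\ref{as:growth} hold. Consider a solution of \eqref{eq:plant} on
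an interval where $y,y_d,\dot y_d,\ddot y_d$ and $d$ are bounded. There
$cI\le\hM\le CI$, $|\dot{\hM}|\le C(1+|\nu|)$, and
\begin{equation}\label{eq:momentum}
\dot\sigma=u+f,\qquad |f|\le C(1+|v|^2+\Theta).
\end{equation}
There is a locally absolutely continuous function
$S\asymp1+|\nu|^2+|r|^2$ with
\begin{equation}\label{eq:Sweak}
\dot S\le v\cdot u+CS .
\end{equation}
If also Assumption~\ref{as:damping} holds and $|e|\le1$, then $S$ can be chosen
so that, for some $c_0>0$,
\begin{equation}\label{eq:Sstrong}
\dot S\le v\cdot u+C(1+|v|^2)-c_0\Theta .
\end{equation}
\end{lemma}

\begin{proof}
The Lagrangian form of \eqref{eq:plant} is
\begin{equation}\label{eq:lagrange}
M\ddot q+\Gamma(\dot q,\dot q)+D\dot q+\nabla V=Bu+d,
\end{equation}
where $\Gamma$ is the symmetric bilinear map given by the Christoffel symbols of
the first kind. It satisfies
$2\,b\cdot\Gamma(b',b)=b^\top(\partial_{b'}M)b$ for all vectors $b,b'$. Put
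$\tilde q=(e,r)$, so that $\dot{\tilde q}=\nu=\dot q-a$. Then
\begin{equation}\label{eq:nu}
M\dot\nu=Bu-\Gamma(\nu,\nu)-2\Gamma(a,\nu)-D\nu-K\tilde q+\beta ,
\end{equation}
where $\beta=d-M\dot a-\Gamma(a,a)-Da-K(y_d,0)-\nabla V_0$ is bounded. The
bounds on $\hM$ and $\dot{\hM}$ follow from Assumption~\ref{as:growth}.
Multiplying \eqref{eq:nu} by $\hM B^\top M^{-1}$ gives
$\hM\dot v=u+O(1+|\nu|^2+|r|)$, and hence \eqref{eq:momentum}.

Let $S_1=\frac12\nu^\top M\nu+\frac12\tilde q^\top K\tilde q$ and
$S_2=(0,r)\cdot M\nu/\sqrt{1+|r|^2}$. By \eqref{eq:nu} and
$\dot M=\partial_\nu M+\partial_aM$,
\[
\dot S_1=v\cdot u-\nu^\top\big(D+\tfrac12\partial_aM\big)\nu+\nu\cdot\beta .
\]
Moreover $\frac{d}{dt}(M\nu)=Bu-K\tilde q+O(1+|\nu|^2)$, and the input does not
enter the $r$ components. Since $K_{rr}>0$ and $e$ is bounded,
\[
\dot S_2\le-c|r|+C(1+|\nu|^2).
\]
For $\kappa_0\in(0,1]$ and $C_0$ large, $S=S_1+\kappa_0S_2+C_0$ has the stated
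size and satisfies \eqref{eq:Sweak}. Under Assumption~\ref{as:damping}, Young's
inequality gives
$\dot S_1\le v\cdot u-\frac\delta2|\dot r|^2+C(1+|v|^2)$. Taking $\kappa_0$
small gives \eqref{eq:Sstrong}.
\end{proof}

We also need the force that keeps $y$ on its reference. Let $p_r$ consist of the
last $n-m$ entries of $p$. Then $\dot r=M_{rr}^{-1}(p_r-M_{ry}\dot y)$, so
\eqref{eq:lagrange} implies $\hM\ddot y=u+\Phi(q,\dot y,p_r,d)$ for a smooth
function $\Phi$. Along a solution, define the \emph{equivalent control}
\begin{equation}\label{eq:ueq}
u_{eq}(t)=\hM(q)\ddot y_d-\Phi(q,\dot y_d,p_r,d).
\end{equation}
With $g=\Phi(q,\dot y,p_r,d)-\Phi(q,\dot y_d,p_r,d)$ we get
\begin{equation}\label{eq:reduced}
\hM\dot v=u-u_{eq}+g .
\end{equation}
Suppose that $x$ is bounded and that $\dot y_d,\ddot y_d,d$ are bounded and
Lipschitz. Then $q$ and $p_r$ are Lipschitz in time, because $u$ does not enter
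$\dot q$ or $\dot p_r$. Consequently
\begin{equation}\label{eq:ueqbounds}
|u_{eq}|+|\dot u_{eq}|+|\dot{\hM}|\le C,\qquad |g|\le C|v| .
\end{equation}
For $m=n$ and $e=0$, the force $u_{eq}$ is the inverse dynamics of the reference
minus $d$.

\section{Trajectory tracking controller}

\emph{Control objective:} Find one controller, driven by $e$ and independent of
the plant and the reference, under which $e$ vanishes identically after a finite
time while $u$ is continuous and bounded.

Let $h(s)=\max\{1,\,1/(2-2s)\}$ for $0\le s<1$. For $\xi,\zeta\in\R^m$ with
$|\xi|<1$ and $|\zeta|<\frac14$, put
\begin{equation}\label{eq:springs}
b_1=h(|\xi|)\pw{\xi}{1/3},\qquad b_2=h(4|\zeta|)\pw{\zeta}{1/3},\qquad
R=|\zeta|^{1/3}b_2 .
\end{equation}
The forces $b_1,b_2$ are the gradients of the $C^1$ potentials
\[
U_1(\xi)=\int_0^{|\xi|}h(s)s^{1/3}\,ds,\qquad
U_2(\zeta)=\int_0^{|\zeta|}h(4s)s^{1/3}\,ds ,
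\]
which tend to infinity at the boundaries of their domains. We write $U=U_1+U_2$.

The designer may prescribe a transient through a locally Lipschitz function
$\gamma\ge0$ with $0\le\dot\gamma\le\lambda(1+\gamma)$ for some $\lambda\ge0$.
The choice $\gamma\equiv0$ is allowed and makes the controller time invariant.
The controller has the state $(z,w,\ell)\in\R^m\times\R^m\times\R$ and is given
by
\begin{equation}\label{eq:controller}
\boxed{\;
\begin{aligned}
k&=\ell+\gamma(t),\qquad \xi=k^2e,\qquad \zeta=\xi-z,\\
u&=k\,w-k^2(b_1+b_2),\\
\dot z&=k^2R,\\
\dot w&\in-k^2\big(w+\Sgn(e)\big),\\
\dot\ell&=\min\{1,|e|\}+\varphi(\ell).
\end{aligned}\;}
\end{equation}
The domain of the closed loop is given by $|\xi|<1$, $|\zeta|<\frac14$. An
initial state in this domain is \emph{admissible} if $\ell(0)\ge0$ and
$|w(0)|\le1$. If $\gamma(0)=0$, then $z(0)=0$, $w(0)=0$, $\ell(0)=0$ is
admissible for \emph{every} plant state $x(0)$.

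Along a solution from an admissible state we have $|w|\le1$, because
$w\cdot\dot w\le-k^2|w|(|w|-1)$. Also $|z|<\frac54$ and
$0\le\dot k\le2+\lambda(1+k)$. Where $k>0$ put $\theta=2\dot k/k$. Then
$0\le\theta\le4+4\lambda$ whenever $k\ge1$.

By \eqref{eq:momentum}, the error system is
\begin{equation}\label{eq:error}
\frac{d}{dt}\begin{bmatrix}\xi\\ \zeta\\ \sigma\end{bmatrix}
=k^2\begin{bmatrix}0&0&I\\0&-|\zeta|^{1/3}I&I\\-I&-I&0\end{bmatrix}
\begin{bmatrix}b_1\\ b_2\\ v\end{bmatrix}
+\begin{bmatrix}\theta\xi\\ \theta\xi\\ kw+f\end{bmatrix}.
\end{equation}
This is a perturbed pH system with Hamiltonian
$U+\frac12\sigma^\top\hM^{-1}\sigma$. Put
\[
P=b_2\cdot R=h(4|\zeta|)^2|\zeta|,\qquad Q=\xi\cdot b_1,\qquad Y=|v|^2+P+Q .
\]
The energy balance of the controller is
\begin{equation}\label{eq:balance}
\dot U+v\cdot u=-k^2P+k\,v\cdot w+\theta\,\xi\cdot(b_1+b_2).
\end{equation}

\begin{lemma}\label{lem:barrier}
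For $|\xi|<1$ and $|\zeta|<\frac14$,
\begin{gather}
\tfrac34|\xi|^2\le U_1\le Q,\qquad \tfrac34|\zeta|^2\le U_2\le P,\qquad
|R|^2\le P,\qquad |b_2|^2\le1+2P,\label{eq:el1}\\
|\xi||b_2|\le\tfrac16Q+CP,\qquad
(\xi-2\zeta)\cdot(b_1+b_2)\ge\tfrac16Q-CP .\label{eq:el2}
\end{gather}
\end{lemma}

\begin{proof}
Since $h\ge1$ is nondecreasing, we have
$\frac34|\xi|^{4/3}\le U_1\le|\xi||b_1|=Q$ and
$\frac34|\zeta|^{4/3}\le U_2\le|\zeta||b_2|\le P$. Also
$|R|^2=|\zeta|^{1/3}P\le P$ and $|\zeta|\le P$.

If $|\zeta|\ge\frac18$, then $|b_2|^2=|\zeta|^{-1/3}P\le2P$ and
$|b_2|\le|\zeta|^{-2/3}P\le4P$. If $|\zeta|\le\frac18$, then
$|b_2|=|\zeta|^{1/3}\le\frac12$, and Young's inequality gives
$|\xi||b_2|\le\frac16|\xi|^{3/2}+C|\zeta|\le\frac16Q+CP$. This proves
\eqref{eq:el1} and the first part of \eqref{eq:el2}.

If $|\xi|\ge3|\zeta|$, then $(\xi-2\zeta)\cdot b_1\ge\frac13Q$. Otherwise
$|\xi|<\frac34$, so $|b_1|\le2$ and $(\xi-2\zeta)\cdot b_1\ge Q-4P$. In both
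cases, adding $(\xi-2\zeta)\cdot b_2\ge-|\xi||b_2|-2P$ completes the proof.
\end{proof}

To measure the distance to the sliding motion where $k>0$, define
\begin{equation}\label{eq:eta}
\eta=\frac{kw-u_{eq}}{k^2},\qquad
E=|\xi|^{1/3}+|\zeta|^{1/3}+|v|^{1/2}+|\eta| .
\end{equation}
We can now state the main result. Each item keeps the hypotheses of the items
before it.

\begin{proposition}\label{prop:main}
Consider \eqref{eq:plant} under Assumption~\ref{as:growth}, in closed loop with
\eqref{eq:controller}. Every maximal solution from an admissible initial state
has the following properties.
\begin{enumerate}
\item It exists for all $t\ge0$, the force $u$ is continuous, and
$k(t)^2|e(t)|<1$. In particular $|e(t)|<\gamma(t)^{-2}$ whenever $\gamma(t)>0$.

\item Let $y_d,\dot y_d,\ddot y_d,d$ be bounded and let
Assumption~\ref{as:damping} hold. Then $x$ and $k\dot e$ are bounded, and
$(e,\dot e)\to0$. For $\gamma(t)=\exp(\lambda t)-1$ with $\lambda>0$, this gives
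$|e|+|\dot e|=O(\exp(-\lambda t))$.

\item Let $\ddot y_d$ and $d$ also be Lipschitz. Then there is $T<\infty$ such
that
\begin{equation}\label{eq:exact}
y(t)=y_d(t),\qquad \dot y(t)=\dot y_d(t),\qquad u(t)=u_{eq}(t),\qquad
\ell(t)=\ell(T)\qquad(t\ge T).
\end{equation}
The force $u$ and the controller state are bounded. If $\gamma$ is bounded, so
is the gain $k$.

\item Let also $m=n$. There are $k^*,E^*,C>0$, independent of the solution, such
that $k(t_0)\ge k^*$ and $E(t_0)\le E^*$ imply
\[
E(t)\le CE(t_0)\quad(t\ge t_0),\qquad
E(t)=0\quad\big(t\ge t_0+CE(t_0)/k(t_0)\big).
\]
Thus for $k\ge k^*$ the sliding manifold $\{E=0\}$ is invariant and uniformly
finite-time stable.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(1)} Suppose the maximal interval is $[0,T)$ with $T<\infty$. On it,
$\ell$ and $k$ are bounded. If $k\equiv0$, then $\dot\ell=0$, so $e\equiv0$.
Also $u=0$ and $z,w$ are constant. By \eqref{eq:Sweak}, $x$ is bounded, so the
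solution stays in a compact subset of the domain. This is a contradiction.

Otherwise $k(t_1)>0$ for some $t_1<T$. On $[t_1,T)$ we have $k\ge k(t_1)$ and
$|e|<k(t_1)^{-2}$. Hence $\theta$ is bounded and Lemma~\ref{lem:plant} applies,
with constants depending on $T$ and $k(t_1)$. From \eqref{eq:Sweak},
\eqref{eq:balance} and \eqref{eq:error},
\begin{align*}
\tfrac{d}{dt}(S+U)&\le-k^2P+\theta Q+C|b_2|+CS,\\
\tfrac{d}{dt}(\xi\cdot\sigma)
&=(k^2v+\theta\xi)\cdot\sigma+\xi\cdot\big(kw-k^2(b_1+b_2)+f\big)
\le-k^2Q+C|b_2|+CS .
\end{align*}
Fix $\Lambda_0\ge\sup\theta/k^2$ and let
$L_0=S+U+\Lambda_0\,\xi\cdot\sigma+C_0$. Since
$|\xi\cdot\sigma|\le C\sqrt S$, we can choose $C_0$ so that
$L_0\ge\frac12S+U$. Using $|b_2|\le\sqrt{1+2P}$ and $S\ge c$,
\[
\dot L_0\le-k^2P+C|b_2|+CS\le C'S\le2C'L_0 .
\]
So $S$ and $U$ are bounded on $[t_1,T)$. The first bound controls $x$, and the
second keeps $\xi$ and $\zeta$ away from the barriers. Again the solution stays
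in a compact subset of the domain, a contradiction. Hence $T=\infty$. The
remaining claims follow from $|\xi|<1$ and the formula for $u$.

\medskip\noindent
\textbf{(2)} The gain $k$ is nondecreasing, so it is bounded or tends to
infinity.

\emph{Bounded gain.} Then $\ell$ is bounded, and Lemma~\ref{lem:ratchet} shows
that $e$ is eventually zero. From then on \eqref{eq:Sstrong} reads
$\dot S\le C-c_0\Theta$, while $S\le C(1+\Theta^2)$. So $S$ is bounded, and all
claims follow.

\emph{Divergent gain.} We work on a time interval $[t_1,\infty)$ on which $k$ is
as large as needed. In particular $|e|\le1$ and $\theta\le C$. Let
$X=(\xi-2\zeta)\cdot\sigma$. By \eqref{eq:error},
\[
\dot X=\big(k^2(2R-v)-\theta\xi\big)\cdot\hM v
+(\xi-2\zeta)\cdot\big(kw-k^2(b_1+b_2)+f\big).
\]
We have
$(2R-v)\cdot\hM v\le-\frac12v\cdot\hM v+2R\cdot\hM R\le-c|v|^2+CP$, and
$|\xi-2\zeta|\le C\min\{1,\sqrt Y\}$. Lemma~\ref{lem:barrier},
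\eqref{eq:momentum} and \eqref{eq:balance} therefore give
\begin{align*}
\dot X&\le-ck^2Y+C_1k^2P+C_1\Theta+C\big(1+Y+k\sqrt Y\big),\\
\dot U+v\cdot u&\le-k^2P+C\big(Y+k\sqrt Y\big).
\end{align*}
Fix $\kappa>0$ so small that $\kappa C_1\le\min\{1,c_0/2\}$ and
\begin{equation}\label{eq:L2}
L_2:=\tfrac12v\cdot\hM v+U+\kappa X\asymp|v|^2+U .
\end{equation}
This is possible because $|X|\le C(|v|^2+U)$ by \eqref{eq:el1}. For large $k$,
Young's inequality absorbs the terms $Y$ and $k\sqrt Y$ at the cost of a
constant, and we obtain
\begin{equation}\label{eq:key}
\tfrac{d}{dt}(U+\kappa X)+v\cdot u\le-ck^2Y+\tfrac12c_0\Theta+C .
\end{equation}

We use \eqref{eq:key} twice. First let $L_1=S+U+\kappa X$. It satisfies
$\frac12S-C\le L_1\le C(1+Y+\Theta^2)$. Adding \eqref{eq:Sstrong} to
\eqref{eq:key} gives, for large $k$,
\[
\dot L_1\le-c(Y+\Theta)+C .
\]
Thus $\dot L_1<0$ whenever $L_1$ is large. It follows that $L_1$, $S$ and $x$
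are bounded.

Now $\Theta$, $v$, $f$ and $\dot{\hM}$ are bounded, so
$\frac{d}{dt}(\frac12v\cdot\hM v)\le v\cdot u+C$. Adding this to \eqref{eq:key}
and using $L_2\le CY$ gives $\dot L_2\le-ck^2L_2+C$. For large $k$,
\[
\tfrac{d}{dt}(k^2L_2)\le k^2\big((\theta-ck^2)L_2+C\big)
\le k^2\big(C-\tfrac c2\,k^2L_2\big).
\]
Hence $k^2L_2$ is bounded. By \eqref{eq:L2},
\begin{equation}\label{eq:small}
|v|^2+U\le C/k^2 .
\end{equation}
Together with $|e|<k^{-2}$ and $k\ge\gamma$, this proves item 2.

\medskip\noindent
\textbf{(3)} If $k$ is bounded, we already know that $e$ is eventually zero.
Suppose $k\to\infty$. By \eqref{eq:small}, the solution eventually stays in the
region
\begin{equation}\label{eq:region}
|\xi|\le\tfrac12,\qquad|\zeta|\le\tfrac18,\qquad|v|\le1,
\end{equation}
where both factors $h$ in \eqref{eq:springs} equal one. The bounds
\eqref{eq:ueqbounds} hold by item 2.

\emph{The scaled system.} Put $\eps=1/k$ and let a prime denote $\eps^2\,d/dt$.
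Then $\eps'=O(\eps^3)$, $\hM'=O(\eps^2)$ and
$\eta=\eps w-\eps^2u_{eq}=O(\eps)$. From \eqref{eq:controller} and
\eqref{eq:reduced},
\begin{equation}\label{eq:scaled}
\begin{aligned}
\xi'&=v+\eps^2\theta\xi,&
\hM v'&=\eta-\pw{\xi}{1/3}-\pw{\zeta}{1/3}+\eps^2g,\\
\zeta'&=v-\pw{\zeta}{2/3}+\eps^2\theta\xi,\qquad&
\eta'&=-\eps(s+w)+O(\eps^3),
\end{aligned}
\end{equation}
where $|s|\le1$ and $\xi\cdot s=|\xi|$. Let
\[
\mu=|\eta|^2\eta,\qquad\Delta=|\xi-\mu| .
\]
The point $\xi=\mu$ is where the spring balances a frozen $\eta$. Define
\[
N=\tfrac12v\cdot\hM v+\tfrac34|\xi|^{4/3}+\tfrac34|\zeta|^{4/3}
-\eta\cdot\xi+\tfrac12|\eta|^4,\qquad \rho=N^{1/4}.
\]
Young's inequality gives
$|\eta\cdot\xi|\le\frac34(\frac23)^{1/3}|\xi|^{4/3}+\frac38|\eta|^4$. So
$\rho\asymp E$, and $\rho$ is bounded. In particular $\xi,\zeta,\mu=O(\rho^3)$,
$v=O(\rho^2)$ and $\eta=O(\rho)$. Since
$|\eta|^4=|\eta||\mu|\le C\rho(|\xi|+\Delta)$, there is $c_2>0$ with
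\begin{equation}\label{eq:coercive}
c_2\rho^4\le|v|^2+\rho\,(|\xi|+|\zeta|+\Delta).
\end{equation}
The following computations are made where $\rho>0$.

\emph{The derivative of $N$.} Along \eqref{eq:scaled} the terms that exchange
energy cancel, leaving
\[
N'=-|\zeta|+\eps(\xi-2\mu)\cdot(s+w)+O(\eps^2\rho^3).
\]
We have $(\xi-2\mu)\cdot s=-|\xi|+2(\xi-\mu)\cdot s\le-|\xi|+2\Delta$. Since
$w=\eta/\eps+\eps u_{eq}$, we also have $\mu\cdot w\ge-C\eps\rho^3$, and so
$(\xi-2\mu)\cdot w\le\Delta+C\eps\rho^3$. Therefore
\begin{equation}\label{eq:N}
N'\le-|\zeta|+\eps(3\Delta-|\xi|)+C\eps^2\rho^3 .
\end{equation}

\emph{A cross term.} Let $Z=(\xi-\mu-2\zeta)\cdot\hM v$, so that
$Z=O(\rho^5)$. Using $|\mu'|\le3|\eta|^2|\eta'|\le C\eps\rho^2$,
\[
Z'=\big(2\pw{\zeta}{2/3}-v\big)\cdot\hM v
+(\xi-\mu-2\zeta)\cdot\big(\eta-\pw{\xi}{1/3}-\pw{\zeta}{1/3}\big)
+O(\eps\rho^4).
\]
Write $\alpha=\pw{\xi}{1/3}$ and $\Sigma=|\alpha|^2+|\eta|^2\le C\rho^2$. The
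identity
\[
\xi-\mu=\tfrac12\Sigma\,(\alpha-\eta)
+\tfrac12\big(|\alpha|^2-|\eta|^2\big)(\alpha+\eta)
\]
gives $(\xi-\mu)\cdot(\alpha-\eta)\ge\frac12\Sigma|\alpha-\eta|^2$ and
$\Delta\le\frac32\Sigma|\alpha-\eta|$. Hence
$(\xi-\mu)\cdot(\alpha-\eta)\ge c\Delta^2/\rho^2$. Each term of $Z'$ that
contains $\zeta$ is at most $C\rho^3|\zeta|^{1/3}$. So for some $c_1>0$,
\begin{equation}\label{eq:Z}
Z'\le-c_1\big(|v|^2+\Delta^2/\rho^2\big)+C\rho^3|\zeta|^{1/3}+C\eps\rho^4 .
\end{equation}

\emph{A strict Lyapunov function.} Fix $\Lambda=\max\{1,16/c_2\}/c_1$ and let
\[
L_3=\tfrac45N^{5/4}+\Lambda\eps Z .
\]
This function is locally absolutely continuous in time, and $L_3\asymp\rho^5$
for small $\eps$. Combine \eqref{eq:N} and \eqref{eq:Z}, and bound
$-\rho|\xi|$ by \eqref{eq:coercive}. This gives
\begin{align*}
L_3'\le-(1-\eps)\rho|\zeta|+C\eps^2\rho^4
+\eps\Big[&-c_2\rho^4+(1-\Lambda c_1)|v|^2\\
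&+4\rho\Delta-\Lambda c_1\Delta^2/\rho^2+C\rho^3|\zeta|^{1/3}\Big].
\end{align*}
By the choice of $\Lambda$, the coefficient of $|v|^2$ is not positive and
\[
4\rho\Delta-\Lambda c_1\Delta^2/\rho^2\le\frac{4\rho^4}{\Lambda c_1}
\le\frac{c_2}{4}\rho^4 .
\]
Young's inequality gives
$C\rho^3|\zeta|^{1/3}\le\frac{c_2}4\rho^4+C'\rho|\zeta|$. Thus
\[
L_3'\le-(1-C\eps)\rho|\zeta|-\eps\big(\tfrac12c_2-C\eps\big)\rho^4 .
\]
Returning to the time $t$, we conclude that for all sufficiently large $k$,
\begin{equation}\label{eq:finite}
\dot L_3\le-c\,k\,L_3^{4/5}.
\end{equation}
This also holds almost everywhere on the set where $L_3=0$, since $\dot L_3=0$
almost everywhere there. So $L_3$ reaches zero in finite time and stays there.

In both cases, then, $e$ is eventually zero. By Lemma~\ref{lem:ratchet}, $\ell$
is eventually constant. By \eqref{eq:reduced} and continuity, $u=u_{eq}$ from
some time on, which proves \eqref{eq:exact}. The force $u$ is continuous and
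eventually equals the bounded function $u_{eq}$, so it is bounded. The states
$z$ and $w$ were bounded from the start.

\medskip\noindent
\textbf{(4)} Let $m=n$ and $k\ge1$. In the region \eqref{eq:region}, the pair
$(q,\dot q)$ lies in a compact set determined by the reference. The constants in
\eqref{eq:ueqbounds} are then independent of the solution. The derivation of
\eqref{eq:finite} used only these constants, the bounds on $\hM$ and $\theta$,
and $|w|\le1$. Hence there is $k^*$ such that \eqref{eq:finite} and
$L_3\asymp E^5$ hold with uniform constants whenever $k\ge k^*$ and the solution
is in \eqref{eq:region}. As long as it stays there, $L_3$ does not increase, so
$E(t)\le CE(t_0)$. For $E^*$ small this bound keeps the solution in the interior
of \eqref{eq:region} for all $t\ge t_0$. Finally, while $L_3>0$, the function
$L_3^{1/5}$ decreases at rate at least $ck(t_0)/5$.
\end{proof}

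\begin{remark}
For $m=n$, \eqref{eq:exact} says that $x(t)=x_d(t)$ for $t\ge T$, where
$x_d=(y_d,M(y_d)\dot y_d)$. The state then lies on the sliding manifold of
\cite{source} for every choice of its slope matrix. For a given reference, any
two closed-loop plant trajectories coincide after a finite time. On the other
hand, \cite{source} does not ask for a bounded reference, and its stability
estimate holds from the initial time. Here $T$ depends on the plant, the signals
and the initial state, and Lyapunov stability is asserted only as in item 4.
\end{remark}

\begin{remark}
The extra hypotheses of items 2 and 3 cannot simply be deleted. Take $M=I_2$,
$V=\frac12(r-y)^2$, $D=0$, $d=0$ and $y_d=\sin t$. Exact tracking leaves
$\ddot r+r=\sin t$, whose solutions are unbounded, so some damping is needed.
For a unit mass, no continuous force can follow a reference whose acceleration
is a square wave. Under the hypotheses of item 2 alone, we do not claim that $k$
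or $u$ is bounded.
\end{remark}

The law \eqref{eq:controller} is not locally Lipschitz, whereas that of
\cite{source} is smooth in the state. Once the derivatives of the reference are
withheld, some loss of regularity is unavoidable for time-invariant controllers,
even for a known unit mass and asymptotic tracking. The next statement is a
version of the internal model principle \cite{francis}.

\begin{proposition}\label{prop:necessity}
Consider $\ddot y=u$ with a controller $\dot\chi=F(\chi,e)$, $u=G(\chi,e)$,
where $F$ and $G$ are locally Lipschitz on an open set
$\mathcal U\subset\R^l\times\R$. Let $y_d(t)=\sum_{j=1}^{l+1}A_j\sin jt$. For
almost every $A\in\R^{l+1}$, no closed-loop solution satisfies $e\to0$ while
$(\chi,e)$ stays in a compact subset of $\mathcal U$.
\end{proposition}

\begin{proof}
Suppose such a solution exists. By the Arzel\`a--Ascoli theorem, a sequence of
shifts $\chi(\cdot+2\pi i)$, with integers $i\to\infty$, converges uniformly on
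$[0,2\pi]$. The limit is a solution $\bar\chi(\cdot\,;\chi_0)$ of
$\dot\chi=F(\chi,0)$ with some initial value $\chi_0$. The corresponding shifts
of $\ddot e$ converge uniformly to $G(\bar\chi,0)-\ddot y_d$. They also converge
to zero as distributions, because $e\to0$. Hence $\ddot y_d=G(\bar\chi,0)$, and
\[
A_j=-\frac1{\pi j^2}\int_0^{2\pi}G\big(\bar\chi(t;\chi_0),0\big)\sin jt\,dt,
\qquad j=1,\dots,l+1 .
\]
The right-hand side is a locally Lipschitz function of $\chi_0$, defined on the
open subset of $\R^l$ from which $\bar\chi$ exists on $[0,2\pi]$. Its image in
$\R^{l+1}$ has measure zero.
\end{proof}

\section{Case studies: a SCARA robot and a flexible-joint arm}

The two examples below are applications of Proposition~\ref{prop:main}; we
report no simulations. Joint angles are treated as real variables.

The SCARA robot of \cite[Section~4]{source} has $m=n=3$ and the reference
$y_d=(1+\sin t,\,\sin t,\,\sin t)$. Its inertia matrix is block diagonal. The
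prismatic entry is a positive constant, and in the notation of that paper the
revolute block has determinant $m_3l_1^2l_2^2(m_2+m_3\sin^2\theta_2)>0$. So the
inertia is positive definite for all positive masses and lengths, and all four
items of Proposition~\ref{prop:main} apply. With $\gamma\equiv0$ and zero
initial controller state, \eqref{eq:controller} is a time-invariant controller
with seven states and no parameter to tune. It tracks this reference exactly
after a finite time, for every payload, initial state and bounded Lipschitz
disturbance. Choosing instead $\gamma(t)=10(1-\exp(-t))$ also guarantees
$|e(t)|<0.01\,(1-\exp(-t))^{-2}$ for all $t>0$, and the gain is still bounded.

For an arm with revolute flexible joints, let $y$ be the motor angles and $r$
the link angles. The inertia matrix $M(r)$ is periodic, and it may couple motors
and links. The potential is
\[
V=\tfrac12(r-y)^\top K_s(r-y)+V_g(r),
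\]
with joint stiffness $K_s>0$ and a periodic gravity term $V_g$. Let the damping
matrix be constant with $D_{rr}>0$. Then Assumption~\ref{as:growth} holds, and
Assumption~\ref{as:damping} holds for every reference because $\partial_aM=0$.
Under the signal hypotheses of item 3, the same controller makes the motor
angles follow their reference exactly after a finite time, and the link motion
stays bounded. It does so without any measurement on the link side, and without
knowing whether the joints are flexible.

\section{Conclusions}

The position error alone is enough for global exact tracking in finite time,
with a continuous force, of any smooth fully-actuated mechanical pH system on
$\R^n$. This holds for bounded references with three bounded derivatives and
bounded Lipschitz disturbances. One controller serves all such plants, and it
also tracks the actuated coordinates of flexible plants that satisfy
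Assumptions~\ref{as:growth} and~\ref{as:damping}. The result relies on exact
measurements and unsaturated actuators. Persistent noise can make the adaptive
gain drift or push the measured error across a barrier, and we give no bound on
the transient force that is independent of the plant. Extending the design to
noisy, sampled or saturated loops is left open.

\end{document}
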